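\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\BW}{\mathrm{BW}}

\begin{document}

\title{Time-universal data compression\\ for individual files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a file must be inspected in order to decide which compressor to apply to it? We consider arbitrary files of $n$ letters over a fixed alphabet, with no assumption about their source. We give a randomized method which reads a fraction $\delta$ of the file, makes at most $\delta n$ operations, and with high probability predicts the compressed length to within $O(n/\sqrt{\delta\log n})$ bits. It applies to LZ77 with fixed-length pointers, to Burrows--Wheeler coding with the book stack and, for orders below $\log^3 n$, to the Krichevsky--Trofimov codes and to PPM (method A, with probabilities bounded away from zero). So if $\delta\log n\to\infty$, one can choose a code that is within $o(n)$ bits of all of these, and of the Krichevsky--Trofimov codes of all orders.

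When the file is read in cells of $\log n$ letters, the condition $\delta\log n\to\infty$ is also necessary, both for choosing the Krichevsky--Trofimov order and for predicting the LZ77 length. For predicting the LZ78 length over four letters, no fixed $\delta<1$ is enough.
\end{abstract}

\section{Introduction and preliminaries}

\subsection{The problem and the results}

Ryabko \cite{R18} asked how to compress a file as well as the best of several given compressors while spending only a fraction $\delta$ of extra time on the choice. His method runs each candidate on an initial part of the file and keeps the winner. He proved that this is asymptotically optimal, or \emph{time-universal}, when the files are prefixes of one infinite sequence on which every candidate has a limiting compression ratio. He also obtained a fast substitute for the twice-universal code \cite{R84} on stationary sources.

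These guarantees leave out the files for which the choice matters most. On a stationary ergodic source all universal codes have the same limiting ratio. They differ by a constant number of bits per letter on finite files which are inhomogeneous, or whose regularities appear only at the scale of the whole file.

In this paper the assumption on the source is removed. We treat the three main families named in \cite{R18}: context codes, including PPM \cite{KT,CW}, the Lempel--Ziv code \cite{ZL77}, and the Burrows--Wheeler transform \cite{BW} with the book stack \cite{R80}. The exact variants are fixed in Section II. For \emph{every} file, their output lengths can be predicted to within $o(n)$ bits from a vanishing fraction of the file, in time $o(n)$ (Theorem~\ref{th:up}). Any fraction $\delta$ with $\delta\log n\to\infty$ will do.

For a file read in cells of $\log n$ letters, this threshold is exact for predicting the LZ77 length and for the choice of Markov order considered in \cite{R18} (Theorem~\ref{th:low}). Some knowledge of the compressor is indispensable, since the LZ78 length cannot be predicted in this way (Claim~\ref{cl:78}).

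The closest earlier work is by Raskhodnikova, Ron, Rubinfeld and Smith \cite{RRRS}, who introduced sublinear estimation of compressibility. They approximate the number of LZ77 phrases within a factor $a$ and an additive term $\epsilon n$ using $\tilde O(n/(a^3\epsilon))$ queries, and they prove lower bounds of the form $n^{1-o(1)}$. This does not decide whether the compression ratio itself can be found from $o(n)$ letters. They also ask about LZ78 and about other schemes. The fast LZ77 algorithm for packed strings \cite{KK} and the sketches of \cite{Bec} read the whole file. Extrapolation of code lengths by an empirical scaling law was proposed in \cite{SG}. We know of no earlier worst-case estimate with error $o(n)$ bits from $o(n)$ letters for LZ77, for Burrows--Wheeler coding, or for context codes of order $\log n$ and above.

\subsection{The problem of unseen repetitions}

Let the file be $yy$, where $y$ is a random word. LZ77 halves it. But a short initial part shows no repetition, and a random sample of density $\delta$ contains both copies of only a fraction $\delta^2$ of $y$. So the result of a trial compression has to be corrected for repetitions which the sample has missed.

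The simplest problem of this kind is to count the colours in an urn of $N$ balls. It goes back to Good and Toulmin \cite{GT}, and a sample of order $N/\log N$ is necessary and sufficient for a small linear error \cite{VV,OSW,WY}. These estimators have been applied to deduplication of storage chunks \cite{HKS}. They concern sums, over the colours, of a function of the multiplicity. A greedy parsing, a chain of escapes, or a stack of lexicographic neighbours is not of this form.

We use another property. The cost of compressing one place of the file is determined, approximately, by a search through the file which stops after a few successes. Restrict the search to a random part of density $q$. We show that the mean cost, multiplied by a power of $q$, is bounded on a disc in the complex $q$-plane. It can therefore be extrapolated from small $q$ to $q=1$.

Several ingredients are borrowed. Complex analysis was applied to erased samples in \cite{MS,PSW,PW}, and our hard pair of urns follows the approach of \cite{PSW,PW}. Comparison with an auxiliary sampling density is in the spirit of \cite{CS}. The variance bound is of the ``revealment'' type \cite{SS}, and counting by exponential clocks is from \cite{Co}. A reduction from colours to LZ77, with a loss in the gap, appears in \cite{RRRS}.

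\section{The model and the main notations}

The alphabet $A$ is fixed, $\sigma=|A|\ge2$, and the file is $x=x_1\dots x_n$. Logarithms are binary. Put
$$\lambda=\lceil\log n\rceil,\qquad L=\lambda^3 .$$
The file is stored in \emph{cells} of $\lambda$ consecutive letters. Time is counted on a random access machine with words of $O(\log n)$ bits. We write $|\varphi(x)|$ for the output length of a code $\varphi$, and charge $-\log P$ bits for a letter coded with probability $P$. Let $\nu_i(w)$ be the number of occurrences of the word $w$ in $x_1\dots x_{i-1}$. We consider the following codes.

\emph{The Krichevsky--Trofimov code $\psi_k$.} Each of the first $k$ letters costs $\log\sigma$. A later letter $x_i=b$, preceded by the word $s$ of length $k$, has probability
\begin{equation}\label{kt}
\frac{\nu_i(sb)+1/2}{\sum_a\nu_i(sa)+\sigma/2}.
\end{equation}

\emph{The PPM code $\pi_k$} (method A with exclusions). Let $s_d$ be the word of length $d\le\min(k,i-1)$ preceding $x_i$. For $a\in A$, let $d_a$ be the largest such $d$ with $\nu_i(s_da)>0$, and let $n_a=\nu_i(s_{d_a}a)$. Put $d_a=-1$ if there is no such $d$. For $d\ge0$ let $m_d=\sum_{a:d_a=d}n_a$, and put
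\begin{equation}\label{ppm}
P(b)=\frac{n_b}{m_{d_b}+1}\prod_{d>d_b}\frac1{m_d+1}.
\end{equation}
If $d_b=-1$, the first factor is replaced by $1/|\{a:d_a=-1\}|$. The letter $x_i=b$ is coded with probability $(1-\alpha)P(b)+\alpha/\sigma$. Here $\alpha\in(0,1)$ is any fixed number, which bounds the probabilities from below as in a finite-precision coder. The case $\alpha=0$ is stated separately.

\emph{The LZ77 code $\LZ$.} The phrase starting at $i$ is the shortest word $x_i\dots x_e$ with no occurrence starting before $i$, or the rest of the file if there is no such word. Let $z(x)$ be the number of phrases in the resulting parsing of $x$. A phrase of length $l$ is coded by a pointer of $\lambda$ bits and $O(1+\log l)$ further bits.

\emph{The Burrows--Wheeler code $\BW$.} Sort the rotations of $x$ and list their last letters. Replace each letter by its rank in a stack, moving it to the top each time. Code the ranks by $\psi_0$, and add the index of the original rotation.

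\begin{definition}
A \emph{$\delta$-procedure} is a randomized algorithm which reads, possibly adaptively, at most $\delta n/\lambda$ cells. It is \emph{fast} if it makes at most $\delta n$ operations. A procedure which names a member $\hat\varphi$ of a set of codes $F$ is \emph{time-universal for all files} if, for every $\epsilon>0$,
$$\lim_{n\to\infty}\min_{x\in A^n}\Pr\Big\{|\hat\varphi(x)|\le\min_{\varphi\in F}|\varphi(x)|+\epsilon n\Big\}=1 .$$
Here $\delta$ and $F$ may depend on $n$.
\end{definition}

If time $T\ge n$ is reserved for the compression itself, then a fast $\delta$-procedure followed by the chosen compressor meets the bound $T(1+\delta)$ of \cite{R18}.

\section{General method}

Cut the positions $1,\dots,n$ into \emph{pages} of $L$ consecutive positions; the last page may be shorter. Let $U$ be the set of pages. Let $S_q\subseteq U$ contain each page independently with probability $q$.

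\begin{definition}
A \emph{$t$-test} is a random decision tree whose input is a set $S\subseteq U$. It asks questions ``is $u\in S$?'', receives at most $t$ positive answers on any path, and outputs a number in $[0,1]$. The number of negative answers is not restricted. Its expected output on $S$ is denoted by $\Phi(S)$.
\end{definition}

We may assume that no question is repeated. Our trees will depend on the whole file, and they are never constructed. It is enough that their output on $S$ can be simulated from the contents of $S$ and a few other letters.

\begin{theorem}\label{th:ex}
Let $0<p\le1/3$, let $D,t$ be positive integers, and put $q_j=p(D+j)/(2D)$ for $j=1,\dots,D$. There are explicit numbers $c_j$, depending only on $p,D,t$, with $\sum_j|c_j|\le2^{5D}$, such that every $t$-test satisfies
\begin{equation}\label{bias}
\Big|\Phi(U)-\sum_{j=1}^Dc_j\,\E\Phi(S_{q_j})\Big|\le2\cdot4^te^{-pD/4}.
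\end{equation}
Moreover, if on the input $S_q$ each page is asked about with probability at most $\eta$, then
\begin{equation}\label{var}
\Var\,\Phi(S_q)\le t\eta/q .
\end{equation}
\end{theorem}

The proof is in Appendix 1. Given $\delta\in(0,1]$, we take
\begin{equation}\label{par}
p=\kappa\delta,\quad D=\Big\lfloor\frac{\log n}{200}\Big\rfloor,\quad t=\Big\lfloor\frac{pD}{12}\Big\rfloor,
\end{equation}
where $\kappa\le1/3$ is a small constant. The value $\Phi(U)$ is estimated as follows.

\textbf{Step 1} Give each page $u$ an independent uniform label $\xi_u\in[0,1]$, and put $S_q=\{u:\xi_u\le q\}$. Give up if $|S_p|>2p|U|$. Otherwise read each page of $S_p$ together with the $L$ letters which follow it cyclically.

\textbf{Step 2} For each $j$, simulate $\lceil n^{1/10}\rceil$ independent runs of the test on $S_{q_j}$. Let $Y_j$ be the mean output.

\textbf{Step 3} Return $\sum_jc_jY_j$.

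\section{The time-universal code for individual files}

Each code of Section II is described by tests, and one sample serves all of them.

\begin{theorem}\label{th:up}
Fix $A$ and $\alpha\in(0,1)$. There are a constant $C$ and an algorithm which, for all sufficiently large $n$ and all $\delta\in(0,1]$, is a fast $\delta$-procedure with the following property. For every $x\in A^n$, with probability at least $1-n^{-1/50}$, it estimates simultaneously

i) $|\LZ(x)|$, $|\BW(x)|$, and $|\psi_k(x)|$, $|\pi_k(x)|$ for all $k<L$, each with error at most $Cn/\sqrt{\delta\log n}$;

ii) $z(x)\log n$ and the number of runs in the Burrows--Wheeler transform, each with error at most $Cn/(\delta\log n)$.

The same holds for $\alpha=0$ if $\delta\ge C\log\log n/\log n$.
\end{theorem}

The Krichevsky--Trofimov codes of higher order need not be tried.

\begin{claim}\label{cl:high}
For every $x\in A^n$ and every $k\ge L$,
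$$|\psi_{L-1}(x)|\le|\psi_k(x)|+2n/\lambda^2 .$$
\end{claim}

Both statements are proved in Appendix 1. Let $F$ consist of all the $\psi_k$, $k\ge0$, together with any of $\LZ$, $\BW$, $\pi_0,\dots,\pi_{L-1}$. The code $\Psi^\delta$ works as follows.

\textbf{Step 1} Compute the estimates of Theorem~\ref{th:up}.

\textbf{Step 2} Among the members of $F$ that were estimated, let $\hat\varphi$ have the least estimate.

\textbf{Step 3} Output the name of $\hat\varphi$, in $O(\log\lambda)$ bits, followed by $\hat\varphi(x)$.

For every file, with probability at least $1-n^{-1/50}$,
\begin{equation}\label{code}
|\Psi^\delta(x)|\le\min_{\varphi\in F}|\varphi(x)|+O\big(n/\sqrt{\delta\log n}\big).
\end{equation}
Decoding is always correct and uses no randomness.

\textbf{Comment 1.} The twice-universal code is a mixture of the $\psi_k$, so its length is at least $\min_k|\psi_k(x)|$. Thus (\ref{code}) compares $\Psi^\delta$ with it on every file. The comparison in \cite{R18} is for stationary sources.

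\section{The necessary part of the file}

The following bounds place no restriction on running time. Their proofs are in Appendix 2.

\begin{theorem}\label{th:low}
Let $A=\{0,1\}$. For every $C>0$ there is $\epsilon>0$ such that, for all sufficiently large $n$ and $\delta\le C/\log n$, no $\delta$-procedure can do either of the following with probability at least $2/3$ on every file:

i) name an order $k$ with $|\psi_k(x)|\le\min_j|\psi_j(x)|+\epsilon n$;

ii) estimate $|\LZ(x)|$ with error at most $\epsilon n$.
\end{theorem}

Together with (\ref{code}), this gives the threshold.

\begin{corollary}
Let $A=\{0,1\}$, $F=\{\psi_0,\psi_1,\dots\}$ and $\delta_n\in(0,1]$. A fast $\delta_n$-procedure which is time-universal for all files exists if and only if $\delta_n\log n\to\infty$.
\end{corollary}

The LZ78 code \cite{ZL78} behaves differently. Each of its phrases is the shortest word which is not an earlier phrase, and $c$ phrases cost $c\log c+O(c)$ bits. The next statement is a consequence of the one-bit catastrophe of Lagarde and Perifel \cite{LP}.

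\begin{claim}\label{cl:78}
Let $\sigma=4$. For every fixed $\delta<1$ there is $\epsilon>0$ such that the following holds for infinitely many $n$. Every algorithm which reads at most $\delta n$ letters misses the LZ78 length of some file by more than $\epsilon n$ with probability at least $\epsilon$.
\end{claim}

\section{Conclusion}

For the codes considered here, a compressor can be chosen from a small sample with no hypothesis on the file, provided that the trial results are extrapolated before they are compared. Theorem~\ref{th:ex} applies to any other code whose length is described by tests with few positive answers and no frequently asked page.

The results are asymptotic, and the constants in (\ref{par}) are far from practical. Theorem~\ref{th:low} counts cells. If single letters are counted, it shows only that error $o(n)$ requires more than any constant times $n/\log^2n$ of them. We have not proved lower bounds for $\BW$ or PPM taken alone, and we have not treated general grammar-based codes. The best dependence of the error on $\delta\log n$ is also open.

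\section{Appendix 1: The upper bounds}

\subsection{Proof of Theorem \ref{th:ex}}

By averaging, it is enough to prove (\ref{bias}) for a deterministic tree. Let the leaf $v$ have output $f_v$ and be reached by $a_v\le t$ positive and $b_v$ negative answers. Then $\E\Phi(S_q)$ is the polynomial
$$f(q)=\sum_vf_v\,q^{a_v}(1-q)^{b_v},$$
and $f(1)=\Phi(U)$. Also $\sum_vr^{a_v}(1-r)^{b_v}=1$ for $0\le r\le1$.

Let $q\ne0$ be complex with $|q-2/3|\le2/3$. Then $2\,\mathrm{Re}\,q\ge\frac32|q|^2$, so $|1-q|^2\le1-|q|^2/2$. Hence $r=1-|1-q|$ satisfies $|q|^2/4\le r\le\min(1,|q|)$, and
$$|f(q)|\le\Big(\frac{|q|}r\Big)^t\sum_vr^{a_v}(1-r)^{b_v}\le\Big(\frac4{|q|}\Big)^t .$$
Put $\zeta=1-3q/2$. We have shown that the polynomial $g(\zeta)=q^tf(q)$ is bounded by $4^t$ on the unit disc.

The point $q=1$ corresponds to $\zeta_*=-1/2$, and $q_j$ corresponds to $\zeta_j\in[1/2,1)$. Define
$$B(\zeta)=\prod_{j=1}^D\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad
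c_j=\frac{q_j^t\,B(\zeta_*)}{(\zeta_*-\zeta_j)B'(\zeta_j)} .$$
By the residue theorem,
$$f(1)-\sum_jc_jf(q_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{g(\zeta)B(\zeta_*)\,d\zeta}{(\zeta-\zeta_*)B(\zeta)} .$$
On the circle, $|B|=1$ and $|\zeta-\zeta_*|\ge1/2$. Furthermore,
$$|B(\zeta_*)|=\prod_j\frac{1-q_j}{1-q_j/2}\le\prod_j(1-q_j/2)\le e^{-pD/4}.$$
This proves (\ref{bias}).

Next, $|\zeta_j-\zeta_k|=3p|j-k|/(4D)$ and $1-\zeta_j\zeta_k\le3p$. Hence $|B'(\zeta_j)|\ge(j-1)!\,(D-j)!/(4D)^{D-1}$. Since $|\zeta_*-\zeta_j|\ge1$,
$$\sum_j|c_j|\le\frac{(8D)^{D-1}}{(D-1)!}\le(8e)^D\le2^{5D}.$$

For (\ref{var}), take independent copies $V,V'$ of the tree and independent copies $S,S'$ of $S_q$. Let $Q$ be the set of pages asked by $V$ on $S$, and $Q'$ the set asked by $V'$ on $S'$. Put $S''=(S\cap Q)\cup(S'\setminus Q)$. Given the two trees, $S''$ has the law of $S_q$, and $V(S'')=V(S)$. Therefore
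$$\Var\,\Phi(S_q)=\E\big[V(S)\,(V'(S'')-V'(S'))\big].$$
The difference vanishes unless $Q$ meets $Q'$. These two sets are independent, so they meet with probability at most $\eta\,\E|Q|$. Each new question has a positive answer with probability $q$, so $q\,\E|Q|\le t$. This proves (\ref{var}).

\subsection{Long contexts and the proof of Claim \ref{cl:high}}

For a class of $m$ letters with counts $m_a$, let $H$ be the empirical entropy. Every letter other than a most frequent one has $m_a\le m/2$, so
\begin{equation}\label{minor}
m-\max_am_a\le mH .
\end{equation}
Regard $x$ as cyclic, and classify its letters by the $L-1$ letters preceding them, or by the $L-1$ letters following them. Reading from a uniform position gives a stationary process whose words of length $L$ have entropy at most $\lambda$. By the chain rule, the conditional entropy of a letter given its class is at most $\lambda/L$. Thus
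\begin{equation}\label{ent}
\sum_{\text{classes}}mH\le n/\lambda^2 .
\end{equation}
By concavity, the same holds for every finer partition.

The code $\psi_k$ partitions the positions by their contexts. We put each of the first $k$ positions in a class of its own. With $(y)_m=y(y+1)\cdots(y+m-1)$, a class costs
$$K(m)+\log\frac{(1/2)_m}{\prod_a(1/2)_{m_a}},\qquad K(m)=\log\frac{(\sigma/2)_m}{(1/2)_m}.$$
The second term is nonnegative. The ratio $(1/2)_m/m!$ decreases in $m$ and is at least $2^{-m}$. So the second term is at most $\log(m!/\prod_am_a!)+m-\max_am_a$, and by (\ref{minor})
\begin{equation}\label{class}
K(m)\le\text{cost of the class}\le K(m)+2mH .
\end{equation}
The function $K$ has decreasing increments and $K(0)=0$, so it is subadditive. For $k\ge L$, the partition of $\psi_k$ refines that of $\psi_{L-1}$. Hence the sum of $K(m)$ over the classes of $\psi_{L-1}$ is at most $|\psi_k(x)|$. Now (\ref{ent}) and (\ref{class}) give the claim.

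Note also that by (\ref{class}) a class costs at most $3m\log\sigma$.

\subsection{Proof of Theorem \ref{th:up}}

Use the parameters (\ref{par}). For $\alpha>0$ all the quantities to be estimated are $O(n)$; for LZ77 this is checked below. So the theorem is trivial if $t$ is below a constant. We may assume that $t$ is large. Then $t=\Theta(\delta\log n)$, $t\le\lambda$ and $p\ge1/\lambda$. We need errors $O(n/\sqrt t)$ in i) and $O(n/t)$ in ii).

Call a test \emph{spread} if, on $S_q$ with $p/2\le q\le p$, each page is asked about with probability at most $n^{-1/2}$. For a spread $t$-test, (\ref{var}) gives $\Var\,Y_j\le2n^{-1/10}$. Since $\sum|c_j|\le n^{1/40}$, the standard deviation of $\sum c_jY_j$ is at most $2n^{-1/40}$. By (\ref{bias}) and Chebyshev's inequality,
\begin{equation}\label{acc}
\Big|\sum_jc_jY_j-\Phi(U)\Big|\le2e^{-t}+n^{-1/80}
\end{equation}
except with probability $4n^{-1/40}$. We shall use $O(L)$ tests, and Step 1 gives up with probability $e^{-\Omega(pn/L)}$. So the total failure probability is at most $n^{-1/50}$. It remains to construct the tests and to simulate them.

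\smallskip
\emph{1) Scans.} A position is \emph{sampled} if its page is in $S$. Let $\Occ(w,i)$ be the set of positions $j<i$ at which an occurrence of $w$ starts.

A \emph{scan} of a list $R_1,R_2,\dots$ of sets of positions works as follows. Give all positions fresh independent exponential clocks of mean $1$. Go through $R_1$ in increasing order of the clocks, then through $R_2$, and so on. Ask whether each position is sampled, and stop at the first that is. A scan receives at most one positive answer, and it finds the first set which contains a sampled position.

To \emph{count} a set $R$, scan it $r$ times. Return $0$ if it has no sampled position. Otherwise return $r$ divided by the sum of the clocks at which the scans stopped. If $R$ has $m$ sampled positions, the result is $m/\Gamma$, where $\Gamma$ is the mean of $r$ independent exponential variables of mean $1$. For $r\ge3$,
\begin{equation}\label{gam}
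\E|\ln\Gamma|\le\E|\Gamma-1|+\E|1/\Gamma-1|=O(r^{-1/2}).
\end{equation}

\begin{claim}\label{cl:spread}
Let a test choose a uniform position $i$ and make at most $t$ scans. Suppose that whenever a scan reaches a position $j$, there are $i'$ with $|i'-i|\le L$ and a word $w$ starting at $i'$, with $1\le|w|\le L$, such that

a) $w$ without its last letter occurs at $j$;

b) no sampled position of $\Occ(w,i')$ has a smaller clock than $j$ in this scan.

Then the test is spread, for large $n$.
\end{claim}

\emph{Proof.} Fix a page $u$, a position $j\in u$, the number of the scan, and a pair $(w,i')$. Let $y$ pages other than $u$ meet $\Occ(w,i')$, and choose one occurrence in each. The clocks are independent of $S_q$ and of $i$. So, for any $i$, the probability of b) is at most
$$\E\frac1{1+\mathrm{Bin}(y,q)}\le\frac1{q(y+1)} .$$
If $i'$ is the $v$-th occurrence of $w$, then $y+1\ge v/(2L)$. Summing over $i'$ therefore gives $O(L\lambda/q)$. The event $|i-i'|\le L$ has probability $O(L/n)$. There are at most $\sigma L$ words $w$ satisfying a), $L$ positions $j$ and $t$ scans. The union bound gives $\lambda^{O(1)}/n$, which proves the claim.

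\smallskip
\emph{2) The LZ77 test.} Let $e(i)$ be the position just after the phrase that would start at $i$, and put $e(n+1)=n+1$. A word with no earlier occurrence keeps this property when it is extended to the left. Hence $e$ is nondecreasing.

Put $l_0=\lfloor\lambda/(2\log\sigma)\rfloor$ and $W=(t-1)l_0\le L$. The phrases of $x$, except possibly the last, are distinct. So only $O(\sqrt n)$ of them are shorter than $l_0$. It follows that $z(x)=O(n/\lambda)$ and, by concavity of the logarithm,
\begin{equation}\label{lzlen}
|\LZ(x)|=z(x)\lambda+O(n\log\lambda/\lambda).
\end{equation}

Consider the window $[i,i+W)\cap[1,n]$. Let $z_i$ be the number of phrases of $x$ starting in it. Let $g_i$ be the number of the points $i,e(i),e^2(i),\dots$ in it. For $i>1$, let $b_0<i\le b_1\le b_2\le\dots$ be the successive phrase starts, continued by $n+1$. Monotonicity gives $b_v\le e^v(i)\le b_{v+1}$. Hence
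$$z_i\le g_i\le z_i+1,$$
and this is also true for $i=1$. If no phrase shorter than $l_0$ starts in the window, then $z_i\le t-1$ and $g_i\le t$. This covers all but $O(W\sqrt n)$ values of $i$.

The test chooses a uniform $i$ and follows these points until it leaves the window or has visited $t$ of them. At a point $i'$ it scans the sets $\Occ(w,i')$, where $w$ runs through the nonempty words starting at $i'$ and ending in the window, longest first. If the scan finds a match of length $l$ (with $l=0$ if it finds none), the next point is $i'+l+1$. The output is the number of points visited in the window, divided by $t$. Claim~\ref{cl:spread} applies, with $w$ the word being scanned.

On $S=U$ the output is $\min(g_i,t)/t$. Since $\sum_iz_i=Wz(x)+O(W^2)$, we get $t\Phi(U)=Wz(x)/n+O(1)$. That is,
$$z(x)\lambda/n=(t\lambda/W)\,\Phi(U)+O(1/t),$$
where $t\lambda/W=O(1)$. With (\ref{acc}) and (\ref{lzlen}), this gives both statements on LZ77.

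\smallskip
\emph{3) The test for $\psi_k$, $k<L$.} Choose a uniform $i$. If $i\le k$, the cost is $\log\sigma$. Otherwise let $s$ be the context of $b=x_i$. Count $\Occ(sb,i-k)$ and $\Occ(s,i-k)$ with $r=\lfloor t/2\rfloor$, and substitute the results for the two counts in (\ref{kt}). Clip the resulting cost to $[0,t]$ and divide it by $t$. Both sets contain $\Occ(sb,i-k)$, so Claim~\ref{cl:spread} applies with $w=sb$ and $i'=i-k$.

On $S=U$, the counting errors change the expected cost by $O(t^{-1/2})$, by (\ref{gam}). To bound the effect of clipping, let the context $s$ be used $n_s\ge1$ times in all. A position with this context and letter $b$ costs more than $y$ only if $\nu_i(sb)+1/2<2^{-y}(n_s+\sigma/2)$. The successive values of $\nu_i(sb)$ are $0,1,\dots$, so there are at most $2^{1-y}(n_s+\sigma/2)$ such positions. Summing over $s$ and $b$ gives $O(n2^{-y})$. So clipping changes the true mean cost by $O(2^{-t})$. Therefore
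$$|\psi_k(x)|/n=t\Phi(U)+O(t^{-1/2}),$$
and (\ref{acc}), multiplied by $t$, gives the required accuracy.

\smallskip
\emph{4) The test for $\pi_k$, $k<L$.} Choose a uniform $i$, let $b=x_i$, and write $R_{d,a}=\Occ(s_da,i-d)$. Scan the sets $R_{d,b}$ in decreasing order of $d$ to find $d_b$. For each $a\ne b$, scan in the same order only the sets $R_{d,a}$ with $d>d_b$. This finds the set $I=\{a:d_a>d_b\}$ and the depths $d_a$, $a\in I$. All these quantities refer to sampled occurrences.

Next count $R_{d_a,a}$ for $a\in I$. If $d_b\ge0$, count also $R_{d_b,b}$ and $\bigcup_{a\notin I}R_{d_b,a}$, which stand for $n_b$ and $m_{d_b}$. If $d_b=-1$, the first factor of (\ref{ppm}) is $1/(\sigma-|I|)$. With $r=\lfloor(t-\sigma)/(\sigma+1)\rfloor$ there are at most $t$ scans. Compute the cost from (\ref{ppm}), clip it to $[0,M]$ and divide it by $M$. Here $M=\log(\sigma/\alpha)$ if $\alpha>0$, and $M=\sigma\log(n+1)$ if $\alpha=0$. The true cost always lies in $[0,M]$.

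When a set of depth $d$ is being scanned, either it contains $R_{d,b}$, or $d>d_b$ and $R_{d,b}$ has no sampled position. So Claim~\ref{cl:spread} applies with $w=s_db$ and $i'=i-d$.

On $S=U$ the depths are exact. The cost is then in error by at most the sum of the at most $\sigma+1$ variables $|\log\Gamma|$. Hence $|\pi_k(x)|/n=M\Phi(U)+O(t^{-1/2})$. The bound (\ref{acc}), multiplied by $M$, is $O(t^{-1/2})$ if $\alpha>0$. For $\alpha=0$ this holds once $t\ge2\ln\lambda$, which follows from the extra condition on $\delta$.

\smallskip
\emph{5) The Burrows--Wheeler tests.} List the positions in lexicographic order of the cyclic words of length $L$ starting there, breaking ties by position. Let $y$ be the sequence of the letters which cyclically precede them. It differs from the true transform only by a permutation within each group of equal words. By (\ref{minor}) and (\ref{ent}), the two sequences differ in at most $2n/\lambda^2$ places.

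There is one test for each rank $\rho\in\{1,\dots,\sigma\}$. Choose a uniform entry of the list. Walk backwards from it until $t$ earlier sampled entries have been found or the list ends. If the letter of the chosen entry is among their letters, compute its stack rank in this subsequence of $y$. Output $1$ if the rank has been computed and equals $\rho$, and $0$ otherwise.

The walk reaches an entry $j$ only if fewer than $t$ sampled entries lie between $j$ and the start. Going forwards from $j$, one meets on average at most $t/q$ distinct pages until $t$ of them belong to $S_q$. So the expected number of such starts is $O(tL/q)$. A page is thus asked about with probability $O(tL^2/(qn))$, and the test is spread.

In any sequence of length $n$, at most $\sigma(n/t+1)$ letters do not appear among the preceding $t$ letters. The rank of every other letter is determined by it and these $t$ letters. The differences between $y$ and the transform affect at most $2n(t+1)/\lambda^2$ such windows. So $\Phi(U)$ is within $O(1/t)$ of the true frequency of the rank $\rho$, and so is its estimate, which we clip to $[0,1]$.

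Up to one, the number of runs is the number of ranks other than $1$. This gives ii). The length $|\BW(x)|$ is $n$ times the entropy of the rank frequencies, plus $O(\lambda)$ \cite{KT}. It is therefore estimated with error $O(n\log t/t)$, which gives i).

\smallskip
\emph{6) The time of calculation.} Consider the following query: given $w$ with $|w|\le L$, a bound $i$ and an index $j$, how many positions below $i$ in pages of $S_{q_j}$ start a cyclic occurrence of $w$?

One run of any of our tests can be simulated by $\lambda^{O(1)}$ such queries and accesses to the file. Indeed, the queries tell which set of a list is the first with a sampled position. A count is simulated by dividing the exact answer by an independent $\Gamma$. In part 5), the preceding sampled entry is found by determining its word letter by letter and its position by binary search. Real numbers need only $O(\lambda)$ bits of precision, because $\sum|c_j|\le n^{1/40}$. In all there are $n^{1/10+o(1)}$ queries and additional accesses.

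Concatenate the pieces read in Step 1 and build their suffix array in time $O(pn)$ \cite{KSB}. Keep only the suffixes starting in the pages proper. The occurrences of $w$ form an interval of this array, found by binary search. Cut both the array and the range of positions into slabs of length $\lceil n^{3/4}\rceil$. For each $j$, tabulate the cumulative counts at all pairs of slab boundaries, and store the array index of each sampled position. This takes time $O(pn+D\sqrt n)$. A query is answered from the table and at most three incomplete slabs, in time $O(n^{3/4})$.

The total time is $O(pn)+n^{17/20+o(1)}$, and the number of cells read is $O(pn/\lambda)+n^{1/10+o(1)}$. If $\kappa$ is small enough, these are at most $\delta n$ and $\delta n/\lambda$. This completes the proof.

\section{Appendix 2: The lower bounds}

\subsection{Two urns}

Let $\mu_0,\mu_1$ be distributions on $\{0,1,2,\dots\}$ with finite variances and a common mean $\bar m\ge1$. Under hypothesis $b\in\{0,1\}$, take $J=\lceil(N+N^{2/3})/\bar m\rceil$ colours and draw their multiplicities independently from $\mu_b$. With probability $1-o(1)$, the urn has between $N$ and $N+2N^{2/3}$ balls. Order the balls uniformly at random, and let $\chi_1,\dots,\chi_N$ be the first $N$ colours. Define them arbitrarily if there are too few balls.

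\begin{claim}\label{cl:urn}
For every $C'>0$ there are such $\mu_0,\mu_1$, independent of $N$, with
\begin{equation}\label{pos}
\sum_m(\mu_0(m)-\mu_1(m))\zeta^m>0\quad\text{for }0\le\zeta<1,
\end{equation}
and with the following property. For any algorithm which inspects at most $C'N/\log N$ of the $\chi_j$, the output laws under the two hypotheses are at total variation distance $o(1)$.
\end{claim}

\emph{Proof.} For $\beta>0$ let
$$G_\beta(\zeta)=(1-\zeta)^6\exp\Big(-\beta\frac{1+\zeta}{1-\zeta}\Big)=\sum_mg_{\beta,m}\zeta^m .$$
In the open unit disc the exponential has modulus at most $1$, and each differentiation costs at most a factor $O((1+\beta)|1-\zeta|^{-2})$. So $G_\beta'''=O((1+\beta)^3)$ there. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{l1}
\sum_m(1+m^2)|g_{\beta,m}|=O((1+\beta)^3).
\end{equation}
Letting $\zeta\uparrow1$ gives $\sum g_{\beta,m}=\sum mg_{\beta,m}=0$.

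Take $\beta=2C'$. The positive and negative parts of $(g_{\beta,m})_m$ have the same mass $s>0$ and the same first moment. Normalize each, and mix it in equal proportions with the point mass at $2$. This gives $\mu_0$ and $\mu_1$ with $\bar m\ge1$. Their generating functions differ by $G_\beta/(2s)$, which proves (\ref{pos}).

By exchangeability, an adaptive algorithm sees a uniform sample without replacement. Keep each ball of the urn independently with probability $p=2C'/\log N$. With probability $1-o(1)$ at least $C'N/\log N$ balls are kept. The algorithm can then be simulated from the numbers of kept balls of each colour. These $J$ numbers are independent, and their generating functions under the two hypotheses differ by
$$\frac{G_\beta(1-p+p\zeta)}{2s}=\frac{p^6e^{\beta-\beta/p}}{2s}\,G_{\beta/p}(\zeta).$$
Here $\beta/p=\log N$. By (\ref{l1}), the distance between the joint laws is $O(JN^{-\log e}\log^3N)=o(1)$. This proves the claim.

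\smallskip
Let $m_\chi$ be the multiplicity of $\chi$ among $\chi_1,\dots,\chi_N$. For the binary alphabet, $K(m)=\sum_{j=1}^m\log\frac j{j-1/2}$ has increments in $(0,1]$. Put $a_b=\sum_m\mu_b(m)K(m)/\bar m\in(0,1]$. With probability $1-o(1)$ the following hold:

P1) $\sum_\chi m_\chi^2=O(N)$;

P2) $\sum_\chi K(m_\chi)=(a_b+o(1))N$;

P3) the number of distinct colours is $(1-\mu_b(0))N/\bar m+o(N)$;

P4) for all but $o(N)$ indices $j$, the adjacent pair $(\chi_{j-1},\chi_j)$ occurs only once.

The first three follow from the law of large numbers, since only $O(N^{2/3})$ balls are discarded. For P4), fix an urn whose squared multiplicities have sum $O(N)$. Two disjoint adjacent pairs coincide with probability $O(N^{-2})$, and two overlapping ones with probability $O(N^{-1})$. So the expected number of coincidences is $O(1)$.

By (\ref{pos}), $\mu_0(0)>\mu_1(0)$. Frullani's integral gives
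$$K(m)=\frac1{\ln2}\int_0^\infty\frac{1-e^{-mu}}{u(e^{u/2}+1)}\,du ,$$
so (\ref{pos}) also implies $a_0<a_1$.

Both files below contain $N=\Theta(n/\lambda)$ blocks of length at least $\lambda$, with absolute constants. Block $j$ depends on the urn only through $\chi_j$. A cell meets at most two blocks. So a $\delta$-procedure with $\delta\le C/\log n$ inspects at most $C'N/\log N$ colours, where $C'$ depends only on $C$. We take the urns of Claim~\ref{cl:urn} for this $C'$, and show that a successful procedure would distinguish them.

\subsection{Proof of Theorem \ref{th:low}, part i)}

Let $a=(a_0+a_1)/2<1$. By continuity there is $h\in(1/2,1)$ with
\begin{equation}\label{h}
h=a+\frac{1-a}{2h}.
\end{equation}
Let $\theta\in(0,1/2)$ have binary entropy $h$. Put $\ell=2\lambda$ and $N=\lceil n/\ell\rceil$. Give each colour an independent word of $\ell$ Bernoulli($\theta$) letters. The file is the concatenation of the words of $\chi_1,\dots,\chi_N$, cut to length $n$. Fix colours satisfying P1)--P4), so that only the words are random.

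Let $P(s)$ be the Bernoulli probability of a word $s$, and put $\Delta=\lambda^{1/3}$. Call $s$ \emph{heavy} if $P(s)\ge2^\Delta/n$, and \emph{light} if $P(s)\le2^{-\Delta}/n$. Let $\tau_k$ be the total probability of the heavy words of length $k$. Define
$$R_b(k)=\tau_kh+(1-\tau_k)\big(a_b+(1-a_b)k/\ell\big)$$
for $k<\ell$, and $R_b(k)=1$ for $k\ge\ell$. We first show that, with probability $1-o(1)$ and uniformly in $k$,
\begin{equation}\label{rate}
\begin{aligned}
|\psi_k(x)|/n&=R_b(k)+o(1)&&(k<\ell),\\
|\psi_k(x)|/n&\ge R_b(k)-o(1)&&(k\ge\ell).
\end{aligned}
\end{equation}

Let $k<\ell$ and consider the positions $i>k$. The \emph{offset} of a position is its place, from $1$ to $\ell$, in its block. A letter and the $k$ letters of its context have distinct offsets, so they are independent. Associate with a position the colours of its own block and of the preceding one. Call two positions \emph{related} if they share an associated colour. By P1) there are $O(n\lambda)$ related pairs. Unrelated positions have independent contexts and letters.

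We share the cost of each class equally among its positions. By (\ref{class}), a share is at most $3$.

\emph{Heavy contexts.} Let $s$ be used $n_s$ times, and let $n_{s1}$ of these uses be followed by $1$. The difference $n_{s1}-\theta n_s$ is a sum of centred terms, one for each position, with second moments at most $P(s)$. Only related pairs are correlated. Hence, for heavy $s$,
$$\E|n_{s1}-\theta n_s|=O\big(\sqrt{n\lambda P(s)}\big)=o(nP(s)).$$
The class costs $n_s$ times its empirical entropy, plus $O(\lambda)$. By concavity, the binary entropy of any $y\in[0,1]$ differs from $h$ by at most $|y-\theta|/\theta$. There are at most $n2^{-\Delta}$ heavy contexts. So their total expected cost is $\tau_khn+o(n)$.

\emph{Intermediate contexts.} If some context is not heavy, then $k=\Omega(\lambda)$. Since $\theta\ne1/2$, a context is neither heavy nor light only if its number of ones lies in a certain interval of length $O(\Delta)$. This has probability $O(\Delta/\sqrt\lambda)=o(1)$. So these contexts have expected cost $o(n)$.

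\emph{Light contexts.} Again we may assume $k=\Omega(\lambda)$. Call two positions \emph{twins} if they have the same offset, larger than $k$, in blocks of the same colour. Twins have the same context and the same letter. Discard the $o(n)$ positions whose block is exceptional in P4), or whose offset is within $\sqrt\lambda$ of $1$ or of $k+1$. Let $i$ be any other position.

The probability that the context of $i$ is light and is shared with an unrelated position is at most $2^{-\Delta}$. Now let $j\ne i$ be related to $i$, but not its twin. Equality of their contexts imposes $k$ equations between letters of the colour words. At least $\sqrt\lambda$ of these involve two different variables:
\begin{itemize}
\item If the offsets differ, all the equations do.
\item If the offsets agree and the colours differ, those within the two blocks do.
\item If both agree, the offset is at most $k$. The preceding colours differ by P4), so the equations within the preceding blocks do.
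\end{itemize}
A variable occurs in at most two equations. So at least $\sqrt\lambda/3$ of these equations have disjoint variables, and the contexts agree with probability $2^{-\Omega(\sqrt\lambda)}$. Summed over the related pairs, this is $o(n)$.

Thus, apart from an expected $o(n)$ exceptions, the class of a position with a light context consists of that position and its twins. Its share is $K(m_\chi)/m_\chi$ if its colour is $\chi$ and its offset exceeds $k$, and is $1$ otherwise. (The cut last block affects one colour, hence $o(n)$ positions by P1).) Each position has a light context with probability $1-\tau_k-o(1)$. By P2), the light contexts have expected cost
$$(1-\tau_k)\big(a_b(1-k/\ell)+k/\ell\big)n+o(n).$$

This proves the first line of (\ref{rate}) in expectation. Redrawing the word of a colour $\chi$ changes at most $2\ell m_\chi$ pairs (context, letter). Each such change alters the code length by $O(\lambda)$. By the Efron--Stein inequality and P1), $\Var|\psi_k(x)|=O(n\lambda^3)$. Chebyshev's inequality and a union bound over $k<\ell$ give the first line.

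Since $h>1/2$, we have $\tau_{\ell-1}=o(1)$. So the analysis above shows that for $k=\ell-1$, with probability $1-o(1)$, all but $o(n)$ positions are alone in their classes. They remain alone for all larger $k$, and each costs one bit. This gives the second line of (\ref{rate}).

We now compare the hypotheses. If $k\le\lambda/h-\lambda^{2/3}$, then $\tau_k=1-o(1)$. For larger $k$ we have $k/\ell\ge1/(2h)-o(1)$. In both cases (\ref{h}) yields
\begin{equation}\label{sum}
R_0(k)+R_1(k)\ge2h-o(1).
\end{equation}
Also $R_1(0)=h$. For $k_*=\lceil\lambda/h+\lambda^{2/3}\rceil<\ell$ we have $\tau_{k_*}=o(1)$, and so $R_0(k_*)=h-\gamma+o(1)$, where
$$\gamma=(a-a_0)\big(1-1/(2h)\big)>0 .$$

Take $\epsilon=\gamma/4$, and let $k$ be a correct answer on a file satisfying (\ref{rate}). Under hypothesis $0$ we get $R_0(k)\le h-3\gamma/4+o(1)$. Under hypothesis $1$ we get $R_1(k)\le h+\gamma/4+o(1)$, hence $R_0(k)\ge h-\gamma/4-o(1)$ by (\ref{sum}). So comparing $R_0(k)$ with $h-\gamma/2$ identifies the hypothesis with probability at least $2/3-o(1)$. An observer of the colours can draw the words itself and simulate the procedure. This contradicts Claim~\ref{cl:urn}.

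\subsection{Proof of Theorem \ref{th:low}, part ii)}

Put $N=\lfloor n/(50\lambda)\rfloor$, and note that $J\le2N$. Introduce symbols $y_1,\dots,y_N$, two symbols $\chi,\chi'$ for each colour, and a separator $\#$. Number the symbols with $\lambda$ bits. The symbol $v$ with number $v_1\dots v_\lambda$ is written as
$$\langle v\rangle=110\,v_10\,v_20\dots v_\lambda0 .$$
In a concatenation of such words, $11$ occurs only at their beginnings. So all their occurrences are aligned.

Let the preamble $X$ be the concatenation of $\langle v\rangle\langle v\rangle\langle\#\rangle$ over all symbols $v\ne\#$. It is followed by the blocks
$$\langle y_j\rangle\langle y_j\rangle\langle\chi_j\rangle\langle\chi_j\rangle\langle\chi_j'\rangle\langle\chi_j'\rangle,\qquad j=1,\dots,N .$$
The total length is at most $21N(2\lambda+3)\le n$. Add zeros at the front of $X$ to make it $n$. The preamble does not depend on the hypothesis. Let $d$ be the number of distinct colours among the $\chi_j$. We show that
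\begin{equation}\label{zd}
z(x)=z(X)+2N+d+O(1).
\end{equation}

A block splits into three words with earlier occurrences, and into two if its colour has already appeared. At most one phrase starts inside each such word. This gives the upper bound.

Conversely, consider the words $\langle y_j\rangle\langle\chi_j\rangle$ and $\langle\chi_j'\rangle\langle y_{j+1}\rangle$, and also $\langle\chi_j\rangle\langle\chi_j'\rangle$ at the first appearance of each colour. These $2N+d-1$ words are disjoint and have no earlier occurrences. Each must contain the last letter of a phrase. This gives the lower bound.

By P3), (\ref{zd}) and (\ref{lzlen}), the typical values of $|\LZ(x)|$ under the two hypotheses differ by $(\mu_0(0)-\mu_1(0))n/(50\bar m)+o(n)$. For small $\epsilon$, an estimate with error $\epsilon n$ distinguishes them. This contradicts Claim~\ref{cl:urn} and completes the proof of the theorem.

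\subsection{Proof of Claim \ref{cl:78}}

By \cite[Theorem 2.10 and Remark 2.11]{LP}, there are infinitely many binary words $w$ such that $w$ has $O(|w|/\log^2|w|)$ LZ78 phrases, while $0w$ has $\Omega(|w|/\log|w|)$. Let $A=\{0,1,\mathtt a,\mathtt b\}$ and $\delta'=(1+\delta)/2$. Choose $m=k(k+1)/2=\Theta(|w|)$ so large that $n=m+1+|w|$ satisfies $\delta n\le\delta'(m-1)$.

The file $x=\mathtt a^m0w$ is parsed as $\mathtt a,\mathtt a^2,\dots,\mathtt a^k$, followed by the phrases of $0w$. Its code length is $\Omega(n)$. On this file, one of the first $m-1$ letters is read with probability at most $\delta'$. Let it be the $s$-th letter of the phrase $\mathtt a^j$; then $s<k$. Replace it by $\mathtt b$. The new file is parsed as
$$\mathtt a,\dots,\mathtt a^{j-1},\ \mathtt a^{s-1}\mathtt b,\ \mathtt a^j,\dots,\mathtt a^{k-1},\ \mathtt a^{k-s}0,$$
followed by the phrases of $w$. Its code length is $O(n/\log n)$.

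With the same random choices, the algorithm gives the same answer on both files with probability at least $1-\delta'$. So on one of them it errs by $\Omega(n)$ with probability at least $(1-\delta')/2$. This proves the claim.

\end{document}
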